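\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Mat}[1]{\mathbf{#1}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\vl}{\vct{\lambda}}
\newcommand{\vx}{\vct{x}}
\newcommand{\vy}{\vct{y}}

\title[Colombo's determinant for real exponents]{Colombo's difference-power determinant for every real exponent}
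\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 15A15; Secondary 15A03, 15A45, 15B57}
\keywords{signed difference powers, Pfaffian, interlacing, confluent determinant}

\begin{document}

\begin{abstract}
For even \(n=2m\), real nodes \(\lambda_1<\cdots<\lambda_n\), and a real
exponent \(p\), consider the skew-symmetric matrix
\[
 \Mat S_p(\vl)=\bigl[\sgn(\lambda_s-\lambda_r)\,
 |\lambda_s-\lambda_r|^p\bigr]_{r,s=1}^n .
\]
The last open part of Colombo's 1928 conjecture, settled in 2026, says that
\(\Mat S_p\) is nonsingular for odd integers \(p\ge n-1\). Johnson has since
treated \(p\le0\). We decide every real exponent:
\[
 \det\Mat S_p(\vl)=0\iff p\in\{1,3,\ldots,n-3\}.
\]
We also find the sign of the Pfaffian, the multiplicities of these zeros, and
an explicit lower bound. The Pfaffian is comparable, uniformly in the nodes,
to
\[
 \prod_{r<s}(\lambda_s-\lambda_r)\,
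 \prod_{r=1}^m(\lambda_{r+m}-\lambda_r)^{p-n+1}
\]
in absolute value when \(p>n-3\), and for \(n\ge4\) this range is optimal.
The proof rests on an integral recursion that lowers both the order and the
exponent by two. For integer exponents of either parity, a separate argument
gives the size of Colombo's determinant and extends its nonvanishing to
repeated nodes, exactly up to multiplicity \(n/2\).
\end{abstract}

\maketitle
\tableofcontents

\section{Origin, earlier progress, and main results}
\label{sec:intro}

\subsection{Colombo's matrix and its real-exponent form}

A boundary-value problem for hyperbolic equations led Colombo \cite{Colombo}
to the matrices
\[
 \Mat A_d(\vl)=\bigl[(\lambda_r-\lambda_s)^d\bigr]_{r,s=1}^n,
 \qquad d\in\mathbb N,
\]
with distinct real nodes. He found that the rank is \(d+1\) for
\(d\le n-1\). For even \(n\), he conjectured that the matrix remains
nonsingular for all larger \(d\).

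Unless stated otherwise, the nodes are ordered as
\(\lambda_1<\cdots<\lambda_n\). Each parity class of exponents belongs to a
family with a real parameter. For even \(d\), this is the symmetric family
\([\,|\lambda_r-\lambda_s|^p\,]\). For odd \(d\), we have
\(\Mat A_d=-\Mat S_d\), where \(\Mat S_p(\vl)\) is the skew-symmetric matrix
with
\begin{equation}\label{eq:S}
 \Mat S_p(\vl)_{rs}=(\lambda_s-\lambda_r)^p
 \qquad(r<s,\ p\in\RR).
\end{equation}
Its diagonal is zero for every \(p\). The real-exponent form of Colombo's
question asks when these two families are singular.

\subsection{Known ranges of exponents and the present results}

Dyn--Goodman--Micchelli \cite{DGM} answered the question for the symmetric
family and all \(p>0\): the matrix is singular exactly when \(p\) is an even
integer smaller than \(n-1\). See also Bhatia--Jain \cite[\S6]{BhatiaJain}.
For the skew-symmetric family of even order \(n=2m\), the closest results are
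the following.
\begin{enumerate}[label=\textup{\Roman*.}]
\item Li--Tie--Wang--Liu \cite{LTWL} proved nonsingularity for odd integers
\(p\ge n-1\), which completed Colombo's conjecture. They used apolarity and
the Sylvester--Reznick bound on real linear factors.
\item Ma \cite{Ma} proved the same statement by spline total positivity. He
also showed that the Pfaffian has sign \((-1)^{\binom m2}\) for these
exponents.
\item Johnson \cite{Johnson}, in proving a conjecture of Albouy and Moeckel,
obtained a positive lower bound for the Pfaffian of any positive,
nonincreasing, convex kernel. This covers \(p\le0\).
\end{enumerate}
These results leave out every positive exponent that is not an odd integer.
Our main theorem covers all of them and gives the skew-symmetric counterpart
of the Dyn--Goodman--Micchelli classification. Put
\[
 \cE_n=\{1,3,\ldots,n-3\},\qquad
 \pi_n(p)=\prod_{j=1}^{m-1}(2j-1-p)^{m-j},
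\]
so that \(\cE_2=\varnothing\) and \(\pi_2=1\).

\begin{theorem}[All real exponents]\label{thm:main}
Let \(n=2m\ge2\) and \(\lambda_1<\cdots<\lambda_n\). Then
\[
 \Pf\Mat S_p(\vl)=\pi_n(p)\,\Phi(p,\vl),
\]
where \(\Phi(\,\cdot\,,\vl)\) is entire and strictly positive on the whole
real axis. In particular, for real \(p\), the matrix \(\Mat S_p(\vl)\) is
singular if and only if \(p\in\cE_n\).
\end{theorem}

\begin{corollary}[Rank for all orders and exponents]\label{cor:rank}
For every \(n\ge2\), even or odd, and every real \(p\),
\[
 \rank\Mat S_p(\vl)=
 \begin{cases}
 \min\{2\lfloor n/2\rfloor,\ p+1\}&\text{if \(p\) is a positive odd integer},\\
 2\lfloor n/2\rfloor&\text{otherwise}.
 \end{cases}
\]
\end{corollary}

The proof also measures the Pfaffian, and so strengthens results I and II on
their own range. For \(n=2m\), define
\[
 \Delta(\vl)=\prod_{r<s}(\lambda_s-\lambda_r),\qquad
 M(\vl)=\prod_{r=1}^m(\lambda_{r+m}-\lambda_r),\qquad
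 R_{n,p}(\vl)=\frac{\Pf\Mat S_p(\vl)}{\Delta(\vl)M(\vl)^{p-n+1}},
\]
and
\begin{equation}\label{eq:kappa}
 \kappa_{n,p}=\prod_{\substack{0\le j\le m-2\\ 2j<p}}
 \frac{\bigl((p-2j)(2j+1-p)\bigr)^{m-1-j}}{(n-2-2j)!}.
\end{equation}
Empty products equal \(1\). Note that \(\kappa_{n,p}=0\) exactly when
\(p\in\cE_n\).

\begin{theorem}[Size of the Pfaffian]\label{thm:size}
Let \(n=2m\ge2\), \(p\in\RR\), and \(q=p-n+1\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(p\le n-1\), then \(|R_{n,p}(\vl)|\ge|\kappa_{n,p}|\).
\item If \(p\ge n-1\), then
\[
 \prod_{j=1}^{m-1}\frac{\binom p{2j}}{\binom{q+2j}{2j}}
 \le|R_{n,p}(\vl)|\le\prod_{j=1}^{m-1}\binom p{2j},
\]
and
\begin{equation}\label{eq:clean}
 \Delta(\vl)^2M(\vl)^{2(p-n+1)}\le\det\Mat S_p(\vl)\le M(\vl)^{2p}.
\end{equation}
\item If \(n\ge4\) and \(p\notin\cE_n\), then \(R_{n,p}\) is a bounded
function of the nodes if and only if \(p>n-3\).
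\end{enumerate}
\end{theorem}

At \(p=n-1\), the two bounds for \(|R_{n,p}|\) coincide and give Torelli's
classical evaluation; see \cite{EhrenborgFox}.

Our last theorem concerns Colombo's original matrices, including the
symmetric ones. By \cite{DGM,LTWL,Ma}, the matrix \(\Mat A_d\) is nonsingular
at distinct nodes exactly when \(d\ge n-1\) and \(nd\) is even. We determine
what happens as nodes come together. For any \(n\ge2\), put
\[
 \Gamma(\vl)=\prod_{r=1}^n
 \bigl|\lambda_{r+\lfloor n/2\rfloor}-\lambda_r\bigr|
 \qquad(\text{indices modulo }n).
\]
Thus \(\Gamma=M^2\) for even \(n\).

\begin{theorem}[Coalescing nodes]\label{thm:confluent}
Let \(n\ge2\) and \(d\ge n\) be integers with \(nd\) even.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The polynomial \(D_{n,d}=\det\Mat A_d/\Delta^2\) vanishes at a point of
\(\RR^n\) if and only if more than \(n/2\) of its coordinates share one
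value.
\item There are \(c,C>0\), depending only on \(n\) and \(d\), such that for
all \(\lambda_1<\cdots<\lambda_n\),
\[
 c\,\Delta(\vl)^2\,\Gamma(\vl)^{d-n+1}\le|\det\Mat A_d(\vl)|
 \le C\,\Delta(\vl)^2\,\Gamma(\vl)^{d-n+1}.
\]
\end{enumerate}
\end{theorem}

For odd \(d\), Theorem~\ref{thm:size} supplies explicit \(c\) and \(C\). For
even \(d\), our constants come from compactness and are not explicit.

\subsection{Plan of the proof}

We send the last node to infinity by a M\"obius transformation and take
differences of adjacent rows and columns. The Pfaffian with parameters
\((n,p)\) becomes an integral of Pfaffians with parameters \((n-2,p-2)\) over
interlacing points. The step can be repeated, because a new M\"obius
transformation may be chosen at each point of integration. The process ends
at order two or at a nonpositive exponent, where Johnson's bound applies.

The ingredients of this step have precedents. Passing between ordinary and
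bordered Pfaffians is familiar in the study of collinear central
configurations; see Ferrario \cite{Ferrario} and the account of Xie's work in
\cite[\S1]{Johnson}. Termwise integration of Pfaffians is in the spirit of de
Bruijn \cite{deBruijn}. Differencing followed by an interlacing integral is a
classical treatment of exponential determinants, used for estimates by
Floater \cite{Floater}.

Section~\ref{sec:tools} prepares the tools, and Section~\ref{sec:recursion}
proves the recursion and the resulting estimates.
Section~\ref{sec:confluent} proves Theorem~\ref{thm:confluent} by extending
the root count of \cite{LTWL}. Section~\ref{sec:completion} deduces the other
main statements. Appendix~\ref{app:johnson} contains a proof of the bound
taken from \cite{Johnson}.

\section{Pfaffians, matchings, and interlacing points}
\label{sec:tools}

For a skew-symmetric matrix \(\Mat B\) of order \(n=2m\),
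\begin{equation}\label{eq:pf}
 \Pf\Mat B=\sum_\sigma(-1)^{\operatorname{cr}(\sigma)}
 \prod_{\{r<s\}\in\sigma}B_{rs}.
\end{equation}
Here \(\sigma\) runs over the perfect matchings of \(\{1,\ldots,n\}\), and
\(\operatorname{cr}(\sigma)\) is the number of crossings. We use the standard
identities \(\det\Mat B=(\Pf\Mat B)^2\) and
\(\Pf(\Mat P^{\mathsf T}\Mat B\Mat P)=\det\Mat P\,\Pf\Mat B\). For \(n\ge4\),
we also need the cross-ratio
\[
 \chi(\vl)=\frac{(\lambda_m-\lambda_1)(\lambda_n-\lambda_{m+1})}
 {(\lambda_{m+1}-\lambda_m)(\lambda_n-\lambda_1)}.
\]
The symbols \(\Delta\), \(M\), and \(\chi\) are always interpreted according
to the length of their argument.

\begin{example}[Four nodes]\label{ex:four}
For \(a<b<c<d\), Ptolemy's identity reads
\begin{equation}\label{eq:ptolemy}
 (c-a)(d-b)=(b-a)(d-c)+(d-a)(c-b).
\end{equation}
Take \(n=4\) and \(u=\chi/(1+\chi)\). The three products in
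\eqref{eq:ptolemy} are then \(M\), \(uM\), and \((1-u)M\), so
\[
 R_{4,p}=\frac{u^p+(1-u)^p-1}{u(1-u)}.
\]
This has the sign of \(\pi_4(p)=1-p\). For \(p<1\), it tends to infinity as
\(\chi\to0\).
\end{example}

\subsection{Products over matchings}

Write \(W(\sigma)=\prod_{\{r<s\}\in\sigma}(\lambda_s-\lambda_r)\).

\begin{lemma}[The largest matching]\label{lem:matching}
Every perfect matching satisfies \(W(\sigma)\le M\). Moreover,
\(\Delta\le M^{n-1}\), and \(\Delta\le\chi M^{n-1}\) if \(n\ge4\).
\end{lemma}

\begin{proof}
By \eqref{eq:ptolemy}, any two pairs in a maximizing matching cross. A pair
that crosses all \(m-1\) others has exactly \(m-1\) indices between its ends,
so it has the form \(\{r,r+m\}\). Thus the maximum is \(M\).

The edges of the complete graph on \(n\) vertices can be partitioned into
\(n-1\) perfect matchings. By permuting the vertices, we may require one of
them to be any given \(\sigma\). Hence
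\(\Delta\le W(\sigma)M^{n-2}\le M^{n-1}\). For \(n\ge4\), choose \(\sigma\)
to contain \(\{1,m\}\) and \(\{m+1,n\}\). Replacing these pairs by
\(\{1,n\}\) and \(\{m,m+1\}\) gives a matching \(\sigma'\) with
\(W(\sigma)=\chi W(\sigma')\le\chi M\).
\end{proof}

\subsection{The interlacing measure}\label{sub:interlacing}

Let \(n=2m\ge4\), put \(k=n-2\), and fix \(x_1<\cdots<x_{k+1}\). On the box
\(\cB=\prod_{i=1}^k(x_i,x_{i+1})\), define
\begin{equation}\label{eq:mu}
 d\mu(\vy)=k!\,\frac{\Delta(\vy)}{\Delta(\vx)}\,d\vy,\qquad
 w_j(\vy)=\frac{\prod_{i=1}^k(x_j-y_i)}{\prod_{l\ne j}(x_j-x_l)},\qquad
 \rho(\vy)=\prod_{i=1}^{m-1}\frac{y_{i+m-1}-y_i}{x_{i+m}-x_i}.
\end{equation}
The next lemma is a special case of the change of variables of Dixon
\cite{Dixon} and Anderson \cite{Anderson}.

\begin{lemma}[Dixon--Anderson]\label{lem:DA}
The measure \(\mu\) is a probability measure. Under \(\mu\), each \(w_j\) has
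density \(k(1-t)^{k-1}\) on \((0,1)\).
\end{lemma}

\begin{proof}
Put \(f(t)=\prod_j(t-x_j)\) and \(g(t)=\prod_i(t-y_i)\). Then
\(w_j=g(x_j)/f'(x_j)\) and \(g/f=\sum_jw_j/(t-x_j)\). The \(w_j\) sum to
\(1\), and they are positive by interlacing. Conversely, for any positive
weights with sum \(1\), this rational function has exactly one zero in each
gap. So \(\vy\mapsto(w_1,\ldots,w_k)\) is a bijection from \(\cB\) onto the
open standard simplex, which has volume \(1/k!\).

The map from \(\vy\) to the nonleading coefficients of \(g\) has Jacobian
\(\pm\Delta(\vy)\). The map from these coefficients to
\((g(x_1),\ldots,g(x_k))\) has Jacobian \(\pm\Delta(x_1,\ldots,x_k)\). Also,
\(\prod_{j\le k}|f'(x_j)|=\Delta(x_1,\ldots,x_k)\Delta(\vx)\). The bijection
therefore has Jacobian \(\pm\Delta(\vy)/\Delta(\vx)\). It carries \(\mu\) to
the uniform probability measure on the simplex, whose barycentric coordinates
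have the stated density.
\end{proof}

\begin{lemma}[Estimates on the box]\label{lem:rho}
The following hold for every choice of \(\vx\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(w_m\le\rho\le1\) on \(\cB\).
\item If \(q\ge0\), then \(\binom{q+k}{k}^{-1}\le\int\rho^q\,d\mu\le1\).
\item If \(-2<q<0\), then
\(\int\rho^q\,d\mu\le k!\max\{1,(q+2)^{1-m}\}\).
\item If \(n\ge6\), then
\(w_m(\vy)\chi(\vy)\le(x_m-x_1)/(x_{m+1}-x_m)\) on \(\cB\).
\end{enumerate}
\end{lemma}

\begin{proof}
For \(1\le i\le m-1\), we have \(x_i<y_i<x_m<y_{i+m-1}<x_{i+m}\). Hence
\[
 \alpha_i=\frac{x_m-y_i}{x_m-x_i},\qquad
 \beta_i=\frac{y_{i+m-1}-x_m}{x_{i+m}-x_m}
\]
lie in \((0,1)\), and \(w_m=\prod_i\alpha_i\beta_i\). The \(i\)-th factor of
\(\rho\) is a convex combination of \(\alpha_i\) and \(\beta_i\), so it lies
between \(\alpha_i\beta_i\) and \(1\). This proves (a). Part (b) follows
because Lemma~\ref{lem:DA} gives
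\[
 \int w_m^q\,d\mu=k\int_0^1t^q(1-t)^{k-1}\,dt=\binom{q+k}{k}^{-1}.
\]

For (c), let \(\mu_0\) be the uniform probability measure on \(\cB\). For
\(i<j\), put \(r_{ij}=(y_j-y_i)/(x_{j+1}-x_i)\in(0,1)\). Then
\[
 d\mu=k!\prod_{i<j}r_{ij}\,d\mu_0,\qquad
 \rho=\prod_{i=1}^{m-1}r_{i,i+m-1}.
\]
Thus \(\int\rho^q\,d\mu\le k!\int\rho^{q+1}\,d\mu_0\), which is at most
\(k!\) if \(q\ge-1\). Suppose that \(-2<q<-1\). The factors of \(\rho\)
involve disjoint pairs of coordinates, so they are independent under
\(\mu_0\). The decomposition
\[
 y_j-y_i=(x_{i+1}-y_i)+(x_j-x_{i+1})+(y_j-x_j)
\]
writes \(r_{ij}\) as a fixed convex combination of \(U\), \(1\), and \(U'\),
where \(U\) and \(U'\) are uniform on \((0,1)\). Convexity of \(t^{q+1}\)
gives \(\int r_{ij}^{q+1}\,d\mu_0\le1/(q+2)\), and (c) follows.

Finally, for \(n\ge6\),
\[
 \chi(\vy)=\frac{y_{m-1}-y_1}{y_m-y_{m-1}}\cdot\frac{y_k-y_m}{y_k-y_1}
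 \le\frac{x_m-x_1}{y_m-x_m}
 =\frac1{\beta_1}\cdot\frac{x_m-x_1}{x_{m+1}-x_m}.
\]
Since \(w_m\le\beta_1\), this proves (d).
\end{proof}

\subsection{Nonpositive exponents}

\begin{theorem}[Johnson]\label{thm:johnson}
If \(n=2m\) and \(p\le0\), then
\[
 \Pf\Mat S_p(\vl)\ge\prod_{r=1}^m(\lambda_{n+1-r}-\lambda_r)^p.
\]
\end{theorem}

\begin{proof}[Source]
This is \cite[Theorem~1.1]{Johnson} for the positive, nonincreasing, convex
function \(t^p\) on \((0,\infty)\). A proof is included in
Appendix~\ref{app:johnson}.
\end{proof}

By Lemma~\ref{lem:matching}, the right-hand side is at least \(M^p\). Hence,
for \(p\le0\),
\begin{equation}\label{eq:base}
 R_{n,p}\ge M^{n-1}/\Delta\ge1,
 \qquad\text{and}\qquad
 R_{n,p}\ge1/\chi\quad\text{if }n\ge4.
\end{equation}

\section{Real exponents: the interlacing recursion}
\label{sec:recursion}

In this section \(n=2m\) and \(q=p-n+1\). The number \(q\) does not change
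when \((n,p)\) is replaced by \((n-2,p-2)\). Given \(\vl\) with \(n\ge4\),
put
\[
 h_r=\lambda_n-\lambda_r,\qquad x_r=1/h_r\quad(1\le r\le n-1),
 \qquad h=h_1\cdots h_{n-1}.
\]
Then \(x_1<\cdots<x_{n-1}\), and we use the notation of
Section~\ref{sub:interlacing} for this \(\vx\). For \(r<s<n\), we have
\(\lambda_s-\lambda_r=h_rh_s(x_s-x_r)\). Consequently,
\begin{equation}\label{eq:transform}
 \Delta(\vl)=h^{n-1}\Delta(\vx),\qquad
 M(\vl)=h\prod_{i=1}^{m-1}(x_{i+m}-x_i),\qquad
 \chi(\vl)=\frac{x_m-x_1}{x_{m+1}-x_m}.
\end{equation}

\begin{proposition}[The recursion]\label{prop:recursion}
If \(n\ge4\) and \(p>0\), then
\begin{equation}\label{eq:recursion}
 \Pf\Mat S_p(\vl)=h^p\bigl(p(1-p)\bigr)^{m-1}
 \int_{\cB}\Pf\Mat S_{p-2}(\vy)\,d\vy,
\end{equation}
and the integral converges absolutely.
\end{proposition}

\begin{proof}
For each \(r<n\), remove the factor \(h_r^p\) from row \(r\) and column
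\(r\). This gives
\[
 \Pf\Mat S_p(\vl)=h^p\Pf\Mat B,\qquad
 \Mat B=\begin{pmatrix}\Mat S_p(\vx)&\vct1\\-\vct1^{\mathsf T}&0\end{pmatrix},
\]
where \(\vct1\) is the all-ones vector. Express the alternating form
\(\Mat B\) in the basis
\[
 \vct e_1,\ \vct e_2-\vct e_1,\ \ldots,\ \vct e_{n-1}-\vct e_{n-2},\ \vct e_n.
\]
The change of basis has determinant \(1\), and the last column becomes
\((1,0,\ldots,0)^{\mathsf T}\). The pair \(\{1,n\}\) crosses no other pair,
so \eqref{eq:pf} gives \(\Pf\Mat B=\Pf\Mat C\), where \(\Mat C\) is the
middle block of order \(n-2\). For \(1\le i<j\le n-2\),
\begin{align*}
 C_{ij}&=(x_{j+1}-x_{i+1})^p-(x_j-x_{i+1})^p-(x_{j+1}-x_i)^p+(x_j-x_i)^p\\
 &=p(1-p)\int_{x_i}^{x_{i+1}}\!\int_{x_j}^{x_{j+1}}
 (y_j-y_i)^{p-2}\,dy_j\,dy_i.
\end{align*}
The second equality uses
\(\partial_u\partial_v(v-u)^p=p(1-p)(v-u)^{p-2}\). When \(j=i+1\), the two
intervals touch. In that case the term \(0^p=0\) agrees with the diagonal
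entry of \(\Mat S_p(\vx)\), and the integrand is integrable at the corner
because \(p>0\). The equality follows by shortening one interval and passing
to the limit.

Substitute these integrals into the expansion \eqref{eq:pf} of
\(\Pf\Mat C\). A matching has \(m-1\) pairs and uses each index once. Its
product of double integrals is therefore one absolutely convergent integral
over \(\cB\). Summing over matchings gives \eqref{eq:recursion}.
\end{proof}

By \eqref{eq:kappa}, we have \(\kappa_{n,p}=1\) if \(n=2\) or \(p\le0\). In
all other cases,
\[
 \kappa_{n,p}=\frac{\bigl(p(1-p)\bigr)^{m-1}}{(n-2)!}\,\kappa_{n-2,p-2}.
\]
For \(p\notin\cE_n\), define
\[
 T_{n,p}(\vl)=R_{n,p}(\vl)/\kappa_{n,p}.
\]
Then \(T_{2,p}=1\) for every \(p\). If \(n\ge4\) and \(p\notin\cE_n\), then
\(p-2\notin\cE_{n-2}\). By \eqref{eq:transform},
\(\Delta(\vl)M(\vl)^q=h^p\Delta(\vx)\prod_i(x_{i+m}-x_i)^q\). Dividing
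\eqref{eq:recursion} by this quantity and by \(\kappa_{n,p}\), we obtain
\begin{equation}\label{eq:average}
 T_{n,p}(\vl)=\int_{\cB}T_{n-2,p-2}(\vy)\,\rho(\vy)^q\,d\mu(\vy)
 \qquad(n\ge4,\ p>0,\ p\notin\cE_n).
\end{equation}

\begin{proposition}[Positivity and explicit bounds]\label{prop:bounds}
Let \(p\notin\cE_n\). If \(q\le0\), then \(T_{n,p}\ge1\). If \(q\ge0\), then
\[
 \prod_{j=1}^{m-1}\binom{q+2j}{2j}^{-1}\le T_{n,p}\le1
 \qquad\text{and}\qquad|\Pf\Mat S_p|\le M^p.
\]
\end{proposition}

\begin{proof}
We use induction on \(n\). All assertions are equalities for \(n=2\), so let
\(n\ge4\).

Suppose that \(q\le0\). If \(p\le0\), use \eqref{eq:base}. If \(p>0\), both
factors in the integrand of \eqref{eq:average} are at least \(1\), by
induction and Lemma~\ref{lem:rho}(a). Since \(\mu\) has mass \(1\), we get
\(T_{n,p}\ge1\).

Suppose that \(q\ge0\), so that \(p\ge3\). The bounds for \(T_{n,p}\) follow
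from \eqref{eq:average}, the induction hypothesis, and
Lemma~\ref{lem:rho}(b) with \(k=2(m-1)\). For the last assertion, insert
\(|\Pf\Mat S_{p-2}(\vy)|\le\prod_i(y_{i+m-1}-y_i)^{p-2}\) in
\eqref{eq:recursion} and enlarge the domain of integration:
\[
 |\Pf\Mat S_p(\vl)|
 \le h^p\prod_{i=1}^{m-1}\ \iint\limits_{x_i<u<v<x_{i+m}}
 p(p-1)(v-u)^{p-2}\,du\,dv
 =h^p\prod_{i=1}^{m-1}(x_{i+m}-x_i)^p.
\]
By \eqref{eq:transform}, the right-hand side is \(M(\vl)^p\).
\end{proof}

\begin{proposition}[The threshold \(n-3\)]\label{prop:threshold}
Let \(p\notin\cE_n\). If \(p>n-3\), then \(T_{n,p}\) is bounded. If \(n\ge4\)
and \(p<n-3\), then
\[
 t_{n,p}(\delta):=\inf\{T_{n,p}(\vl):\chi(\vl)\le\delta\}
 \longrightarrow\infty\qquad(\delta\downarrow0).
\]
\end{proposition}

\begin{proof}
The condition \(p>n-3\) means \(q>-2\), and for \(n\ge4\) it implies \(p>0\).
Boundedness follows by induction from \(T_{2,p}=1\), equation
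\eqref{eq:average}, and Lemma~\ref{lem:rho}(b),(c).

Now let \(q<-2\), and again use induction on \(n\). For \(p\le0\), the
assertion follows from \eqref{eq:base}. For \(n=4\) and \(0<p<1\), it follows
from Example~\ref{ex:four}. In the remaining case, \(n\ge6\) and \(p>0\).
Suppose that \(\chi(\vl)\le\delta\). By Lemma~\ref{lem:DA}, the set
\(\{w_m\ge1/2\}\) has \(\mu\)-measure \(2^{2-n}\). On this set,
Lemma~\ref{lem:rho}(d) and \eqref{eq:transform} give
\(\chi(\vy)\le2\delta\). The integrand in \eqref{eq:average} is positive and
\(\rho^q\ge1\), so
\[
 t_{n,p}(\delta)\ge2^{2-n}\,t_{n-2,p-2}(2\delta)\longrightarrow\infty.
 \qedhere
\]
\end{proof}

\section{Integer exponents: coalescing nodes}
\label{sec:confluent}

As in \cite{LTWL}, we turn a kernel vector into a polynomial with prescribed
real zeros. The root count is a version of Sylvester's rule \cite{Reznick}
for repeated nodes. When \(d-n\) is even, the count alone gives no
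contradiction, and we use its equality case as well.

\subsection{Nonreal zeros and the confluent determinant}

For a nonzero real polynomial \(F\), let \(\nu(F)\) be the number of its
nonreal zeros, counted with multiplicity.

\begin{lemma}[Rolle's theorem for polar derivatives]\label{lem:polar}
Let \(\deg F\le e\) and \(a\in\RR\). If \(F_1=eF-(x-a)F'\) is nonzero, then
\(\nu(F_1)\le\nu(F)\).
\end{lemma}

\begin{proof}
The polynomial \(H(z)=z^eF(a+1/z)\) has derivative
\(H'(z)=z^{e-1}F_1(a+1/z)\). Thus \(\nu(H)=\nu(F)\) and
\(\nu(H')=\nu(F_1)\). Rolle's theorem gives \(\nu(H')\le\nu(H)\).
\end{proof}

For a linear functional \(\ell\) on real polynomials and a polynomial \(g\),
define \((g\ell)(f)=\ell(gf)\). Put
\[
 F_{\ell,e}(x)=\ell^y\bigl((x-y)^e\bigr),
\]
where the superscript names the variable on which \(\ell\) acts. Direct
differentiation gives
\begin{equation}\label{eq:polar}
 eF_{\ell,e}-(x-a)F_{\ell,e}'=-e\,F_{(y-a)\ell,\,e-1}.
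\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:confluent}\textup{(i)}]
Let \(\ell_r\) be the divided difference at \(\lambda_1,\ldots,\lambda_r\).
For distinct nodes, the passage from point evaluations to
\(\ell_1,\ldots,\ell_n\) is triangular with determinant \(1/\Delta\). Hence
\[
 D_{n,d}(\vl)=\det\bigl[\ell_r^x\ell_s^y(x-y)^d\bigr]_{r,s=1}^n.
\]
The entries are polynomials in \(\vl\). So \(D_{n,d}\) is a polynomial, and
the formula holds on all of \(\RR^n\).

Fix \(\vl\in\RR^n\) and write \(Q(x)=\prod_r(x-\lambda_r)=\prod_a(x-a)^{n_a}\),
where \(a\) runs over the distinct nodes. By Hermite interpolation, the
\(\ell_r\) form a basis of the functionals \(\ell\) with \(Q\ell=0\), and
their common kernel consists of the multiples of \(Q\). Therefore
\begin{equation}\label{eq:criterion}
 D_{n,d}(\vl)=0\iff
 Q\mid F_{\ell,d}\ \text{ for some }\ell\ne0\text{ with }Q\ell=0.
\end{equation}
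A functional with \(Q\ell=0\) is determined by its values on
\(1,y,\ldots,y^{n-1}\), so \(\ell\ne0\) implies \(F_{\ell,d}\ne0\). Also,
expanding \((x-y)^d\) in powers of \(y-a\) shows that, for \(1\le j\le n\),
\begin{equation}\label{eq:onepoint}
 \{F_{\ell,d}:(y-a)^j\ell=0\}
 =\{F:\deg F\le d,\ (x-a)^{d-j+1}\mid F\}.
\end{equation}

Suppose that some \(n_a>n/2\). The polynomial \((x-a)^{d-n}Q\) vanishes at
\(a\) to order \(d-n+n_a\ge d-n_a+1\). By \eqref{eq:onepoint} with \(j=n_a\)
and by \eqref{eq:criterion}, we get \(D_{n,d}(\vl)=0\).

Conversely, suppose that every \(n_a\le n/2\) and that \(\ell\) is as in
\eqref{eq:criterion}. Write \(F=F_{\ell,d}=QG\). Then
\begin{equation}\label{eq:nu-upper}
 \nu(F)=\nu(G)\le\deg G\le d-n.
\end{equation}
Let \(Q_0\) be the monic generator of the ideal \(\{g:g\ell=0\}\). It divides
\(Q\), and its degree \(n_0\) is at least \(1\).

If \(Q_0=(y-a)^{n_0}\), then \(n_0\le n_a\). By \eqref{eq:onepoint}, \(F\)
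has at least \((d-n_a+1)+(n-n_a)\ge d+1\) zeros, which is impossible. Hence
\(Q_0\) has at least two distinct roots.

For each root \(a\) of \(Q_0\), the functional \((Q_0/(y-a))\ell\) is nonzero
and is annihilated by \(y-a\). So it equals \(c_a\delta_a\), where
\(c_a\ne0\) and \(\delta_a\) is evaluation at \(a\). For distinct roots
\(a,b\), partial fractions give
\[
 \frac{Q_0}{(y-a)(y-b)}\,\ell=\frac{c_a\delta_a-c_b\delta_b}{a-b}.
\]
By \eqref{eq:polar}, a succession of \(n_0-2\) polar derivatives takes \(F\)
to a nonzero multiple of
\[
 c_a(x-a)^e-c_b(x-b)^e,\qquad e=d-n_0+2\ge2.
\]
This polynomial is nonzero, so all intermediate ones are nonzero too. The
substitution \(t=(x-a)/(x-b)\) matches its nonreal zeros with the nonreal
solutions of \(t^e=c_b/c_a\). There are at least \(e-2\) of these, with
equality only if \(e\) is even and \(c_ac_b>0\). Lemma~\ref{lem:polar} gives
\[
 \nu(F)\ge e-2=d-n_0\ge d-n.
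\]
Comparison with \eqref{eq:nu-upper} forces equality throughout. Thus
\(Q_0=Q\), the number \(d-n\) is even, all \(c_a\) have the same sign, and
\(G\) has no real zero. It follows that
\[
 \ell(F')=\ell(Q'G)
 =\sum_an_a\,\ell\Bigl(\frac{Q}{y-a}\,G\Bigr)
 =\sum_an_ac_aG(a)\ne0.
\]
On the other hand, \(d\) is even, because both \(d-n\) and \(nd\) are even.
Antisymmetry then gives \(\ell(F')=d\,\ell^x\ell^y(x-y)^{d-1}=0\). This
contradiction finishes the proof.
\end{proof}

\subsection{Normalization of the nodes}

The normalization in the next proof is the usual one in the reduction theory
of binary forms; see Stoll--Cremona \cite{StollCremona}.

\begin{proof}[Proof of Theorem~\ref{thm:confluent}\textup{(ii)}]
We must bound \(J=|D_{n,d}|/\Gamma^{d-n+1}\) above and away from zero. For
\(n=2\), we have \(J=1\). Let \(n\ge3\).

Let \(\varphi(t)=(\alpha t+\beta)/(\gamma t+\delta)\) be a real M\"obius
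transformation with \(\alpha\delta-\beta\gamma=1\) and no pole at a node. It
divides \(\lambda_s-\lambda_r\) by \(g_rg_s\), where
\(g_r=\gamma\lambda_r+\delta\), and it preserves the cyclic order of the
nodes. With \(g=\prod_r|g_r|\), it therefore divides \(|\det\Mat A_d|\),
\(\Delta^2\), and \(\Gamma\) by \(g^{2d}\), \(g^{2(n-1)}\), and \(g^2\),
respectively. So \(J\) is unchanged when we apply \(\varphi\) and sort the
new nodes.

On the upper half-plane, consider
\[
 \Psi(z)=\sum_{r=1}^n\log\frac{|z-\lambda_r|^2}{\operatorname{Im}z}.
\]
Since \(|z-\lambda_r|\ge\operatorname{Im}z\) and the nodes are distinct, we
have \(\Psi(z)\ge-(n-2)\log\operatorname{Im}z-O(1)\) near each real point.
Also \(\Psi(z)\ge\sum_r\log|z-\lambda_r|\to\infty\) as \(|z|\to\infty\).
Hence \(\Psi\) has a minimum. After an increasing affine change of the nodes,
the minimum is attained at \(z=\mathrm i\). The equation
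\(\partial_z\Psi(\mathrm i)=0\) is equivalent to
\begin{equation}\label{eq:balanced}
 \sum_{r=1}^n\zeta_r=0,\qquad
 \zeta_r=\frac{\lambda_r-\mathrm i}{\lambda_r+\mathrm i}.
\end{equation}
The \(\zeta_r\) lie on the unit circle. Rotations of this circle preserve
\eqref{eq:balanced} and correspond to transformations \(\varphi\) as above.
Rotate the midpoint of a largest gap between the \(\zeta_r\) to \(1\), which
corresponds to \(\lambda=\infty\). Then \(|\lambda_r|\le\cot(\pi/(2n))\) for
all \(r\).

Let \(K\) be the compact set of weakly increasing \(\vl\) that satisfy this
bound and \eqref{eq:balanced}. At a point of \(K\), no value occurs more than
\(n/2\) times, since otherwise the unit vectors \(\zeta_r\) could not sum to
zero. Thus \(D_{n,d}\ne0\) on \(K\) by part (i). A vanishing factor of
\(\Gamma\) would force at least \(\lfloor n/2\rfloor+1\) equal coordinates,
so \(\Gamma>0\) on \(K\) as well. Hence \(J\) is continuous and positive on
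\(K\). Every value of \(J\) at distinct nodes is attained on \(K\), and the
bounds follow.
\end{proof}

\section{Completion and a further consequence}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function \(p\mapsto\Pf\Mat S_p(\vl)\) is entire. Let
\(p_0=2j-1\in\cE_n\). Then \(\Mat S_{p_0}=[(\lambda_s-\lambda_r)^{p_0}]\) has
rank at most \(2j\), by the binomial theorem. Choose a fixed invertible
\(\Mat P\) whose last \(n-2j\) columns lie in its kernel. All entries of
\(\Mat P^{\mathsf T}\Mat S_p\Mat P\) outside the leading block of order
\(2j\) vanish at \(p_0\). Every term of \eqref{eq:pf} contains at least
\(m-j\) such entries. The Pfaffian therefore vanishes to order at least
\(m-j\) at \(p_0\), and \(\Phi=\Pf\Mat S_p/\pi_n(p)\) is entire.

For real \(p\notin\cE_n\), we have
\[
 \Phi(p,\vl)=\frac{\kappa_{n,p}}{\pi_n(p)}\,
 T_{n,p}(\vl)\,\Delta(\vl)M(\vl)^{p-n+1},
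\]
where
\begin{equation}\label{eq:ratio}
 \frac{\kappa_{n,p}}{\pi_n(p)}
 =\prod_{\substack{0\le j\le m-2\\2j<p}}\frac{(p-2j)^{m-1-j}}{(n-2-2j)!}
 \prod_{\substack{0\le j\le m-2\\2j\ge p}}(2j+1-p)^{m-1-j}>0.
\end{equation}
Proposition~\ref{prop:bounds} now gives \(\Phi(p,\vl)>0\). As \(p\) tends to
\(p_0\in\cE_n\), the expression \eqref{eq:ratio} has a positive limit, and
\(T_{n,p}\ge1\) because \(p<n-1\). Hence \(\Phi(p_0,\vl)>0\) as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let \(n'\) be the claimed rank; it is even. A real skew-symmetric matrix has
even rank, and \(\rank\Mat S_p\le p+1\) for positive odd integers \(p\). So
the rank is at most \(n'\). In both cases \(p\notin\cE_{n'}\), and
Theorem~\ref{thm:main} shows that every principal submatrix of order \(n'\)
is nonsingular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Part (i) is trivial for \(p\in\cE_n\) and otherwise follows from
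Proposition~\ref{prop:bounds}. For \(p\ge n-1\), regrouping
\eqref{eq:kappa} gives
\[
 |\kappa_{n,p}|=\prod_{j=1}^{m-1}\frac{p(p-1)\cdots(p-2j+1)}{(2j)!}
 =\prod_{j=1}^{m-1}\binom p{2j}.
\]
Proposition~\ref{prop:bounds} yields the two bounds for \(|R_{n,p}|\) and the
upper bound in \eqref{eq:clean}. For \(j\le m-1\), we have
\(p\ge q+2j\ge2j\), so \(\binom p{2j}\ge\binom{q+2j}{2j}\). Thus
\(|R_{n,p}|\ge1\), which is the lower bound in \eqref{eq:clean}. Part (iii)
follows from Proposition~\ref{prop:threshold}, since \(n-3\in\cE_n\) and
\(\chi\) takes arbitrarily small values.
\end{proof}

Because the sign of the Pfaffian does not depend on the nodes, we can also
describe the kernel in odd order.

\begin{proposition}[The kernel in odd order]\label{prop:kernel}
Let \(n\ge3\) be odd and let \(p\in\RR\setminus\cE_{n-1}\). The kernel of
\(\Mat S_p(\vl)\) is spanned by one vector, whose coordinates are nonzero and
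alternate in sign.
\end{proposition}

\begin{proof}
Let \(P_r\) be the Pfaffian of the matrix with row and column \(r\) deleted.
By Theorem~\ref{thm:main}, every \(P_r\) is nonzero and has the sign of
\(\pi_{n-1}(p)\). In particular, the rank is \(n-1\). For each \(s\), the sum
\(\sum_r(-1)^r(\Mat S_p)_{sr}P_r\) is, up to sign, the expansion of a
Pfaffian of order \(n+1\) in which row and column \(s\) are repeated. It is
therefore zero, and \(((-1)^rP_r)_{r=1}^n\) spans the kernel.
\end{proof}

\appendix

\section{Johnson's bound for nonpositive exponents}
\label{app:johnson}

The results in this appendix are due to Johnson \cite[\S\S2--4]{Johnson}. We
follow his argument, with a shorter second step.

For an interval \(I\subseteq\{1,\ldots,n\}\), let \(\Mat E_I\) be the
skew-symmetric matrix whose \((r,s)\) entry, for \(r<s\), is \(1\) if
\(r,s\in I\) and \(0\) otherwise. Let \(\cC_n\) be the cone of nonnegative
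combinations of these matrices. A principal submatrix of \(\Mat E_I\) is
again of this form, possibly zero.

\smallskip
\noindent\emph{Step 1: the Pfaffian is nonnegative on \(\cC_n\).}
We show by induction on \(n=2m\) that, for \(\Mat B=\sum_Ia_I\Mat E_I\), the
polynomial \(\Pf\Mat B\) in the variables \(a_I\) has nonnegative
coefficients. This is clear for \(n=2\). A given monomial involves at most
\(m\) intervals, and we may set all other variables to zero. If \(1\) or
\(n\) lies in none of these intervals, the Pfaffian vanishes. Otherwise, the
ends of the intervals separate at most \(2m-2\) of the \(2m-1\) adjacent
pairs. So some \(r\) and \(r+1\) lie in exactly the same intervals.
Subtracting row and column \(r\) from row and column \(r+1\) shows that
\(\Pf\Mat B\) equals \(B_{r,r+1}\) times the Pfaffian with these two indices
deleted. The first factor is a sum of variables, and the induction hypothesis
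applies to the second.

\smallskip
\noindent\emph{Step 2: removal of the two outer indices.}
Let \(n\ge4\) and \(\Mat B\in\cC_n\). Form \(\Mat B'\) by halving the first
and last rows and columns and setting the entries \((1,n)\) and \((n,1)\) to
zero. This linear operation fixes \(\Mat E_I\) if \(1,n\notin I\). For
\(1<r<n\), it sends
\begin{gather*}
 \Mat E_{[1,r]}\mapsto\tfrac12(\Mat E_{[1,r]}+\Mat E_{[2,r]}),\qquad
 \Mat E_{[r,n]}\mapsto\tfrac12(\Mat E_{[r,n]}+\Mat E_{[r,n-1]}),\\
 \Mat E_{[1,n]}\mapsto\tfrac12(\Mat E_{[1,n-1]}+\Mat E_{[2,n]}).
\end{gather*}
Hence \(\Mat B'\in\cC_n\). Let \(\Mat B^\circ\in\cC_{n-2}\) be the principal
submatrix of \(\Mat B\) on \(\{2,\ldots,n-1\}\). By \eqref{eq:pf} and Step~1,
\[
 \Pf\Mat B-B_{1n}\Pf\Mat B^\circ=4\Pf\Mat B'\ge0.
\]
Iteration gives \(\Pf\Mat B\ge\prod_{r=1}^mB_{r,n+1-r}\).

\smallskip
\noindent\emph{Step 3: \(\Mat S_p(\vl)\in\cC_n\) for \(p\le0\).}
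Put \(b_{rs}=(\lambda_s-\lambda_r)^p\) for \(1\le r<s\le n\), and put
\(b_{rs}=0\) if \(r=0\) or \(s=n+1\). Telescoping gives
\[
 \Mat S_p(\vl)=\sum_{1\le r<s\le n}
 (b_{rs}-b_{r-1,s}-b_{r,s+1}+b_{r-1,s+1})\,\Mat E_{[r,s]}.
\]
For \(1<r<s<n\), the coefficient is nonnegative because \(t^p\) is convex. If
exactly one of \(r=1\) and \(s=n\) holds, it is nonnegative because \(t^p\)
is nonincreasing. The remaining coefficient is \(b_{1n}>0\). Together with
Step~2, this proves Theorem~\ref{thm:johnson}.

\section*{Declaration on the use of generative AI}

This manuscript was written by an AI system. Its proofs have not been
formalized in a proof assistant.

\end{document}
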